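# VALUE ITERATION POLICIES WITH DISCOUNTED UNBOUNDED COSTS: WORST–CASE PERFORMANCE

Claude

*Autonomous unpublished manuscript*

The value iteration policy of a discounted Markov control process applies, at successive stages, the first decision of the optimal plans with horizons $2,3,4,\ldots$. We determine how far its cost can exceed the optimal cost when the latter is at most $\kappa$ times the least one–stage cost. Over all such models the largest ratio is exactly $\prod_{n\ge2}[1-(1-1/\kappa)^n]^{-1}$. For noise–free linear regulators with positive definite weights, as $\kappa\to\infty$, it is $\kappa^{d-o(1)}$ in each fixed state dimension $d$. When the dimension is unrestricted it is $e^{(\mathcal I+o(1))\kappa}$, where $\mathcal I\approx0.406$ is an integral of the elliptic modulus. We also show that, without the bound by $\kappa$, a value iteration policy of finite cost need not be pointwise asymptotically optimal, contrary to a published assertion.

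## 1. INTRODUCTION

Value iteration (VI) produces the optimal $n$–stage costs $v_n$ together with minimizing decision rules $f_n$. Applied in the order $f_n,\ldots,f_1$, these rules are optimal for $n$ stages. Applied in *increasing* order, they form the *VI policy*, which can be run while the iteration proceeds.

Hernández–Lerma and Muñoz de Ozak [10, Example 7.3] assert that, for unbounded costs, the VI policy is pointwise asymptotically optimal whenever its cost is finite. Their argument identifies the two orders, in the equality in their formula (7.7). This suggests three questions.

1. Is the assertion true?
2. How much can be lost by using the rules in increasing order?
3. Is the loss smaller for the linear regulator, the example that motivates [10]?

The answer to question 1 is negative (§ 2). For the other two we assume that the optimal cost satisfies $V^*\le\kappa v_1$. Unlike the growth conditions $C_0$–$C_2$ of [10], this holds, with some $\kappa$, for every noise–free regulator with positive definite weights and finite optimal cost. We obtain the following worst–case ratios between the cost of $(f_2,f_3,\ldots)$ and $V^*$. The asymptotics are for $\kappa\to\infty$, and the ratios do not depend on the discount factor.

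| Models with $V^*\le\kappa v_1$ | Worst–case ratio | |
|---|---|---|
| All models | $\prod_{n\ge2}[1-(1-1/\kappa)^n]^{-1}=e^{(\pi^2/6+o(1))\kappa}$ | § 3 |
| Regulators of fixed dimension $d$ | $\kappa^{d-o(1)}$, and never above $\kappa^d$ | § 4 |
| Regulators of any dimension | $e^{(\mathcal I+o(1))\kappa}$ | § 5 |

**Related literature.** Asymptotic optimality is due to Schäl [15]. Policies with a *fixed* rolling horizon have been studied for bounded costs [9], under bounds of the type $V^*\le\kappa v_1$ [4, 5, 6, 12], and for regulators [16]. Those guarantees require either bounded costs or a sufficiently long horizon, whereas the VI policy has to pass through all the short horizons. In continuous time the VI policy of a regulator is known as forward–propagating Riccati control, and its stability is studied in [14]. We know of no earlier determination of its worst–case cost. The sources of our tools are given in the Comments.

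**Notation.** A prime denotes transpose, and inequalities between symmetric matrices refer to the semidefinite order. A contraction is a matrix of operator norm at most 1.

## 2. THE VALUE ITERATION POLICY

Let $(X,A,Q,c)$ be a Borel control model with $c\ge0$ and discount factor $\alpha\in(0,1)$. Write $V(\pi,x)$ for the expected discounted cost of a policy $\pi$, and $V^*(x)$ for its infimum. Put
$$Qu(x,a):=\int u(y)\,Q(dy\,|\,x,a),\qquad Tu(x):=\min_{a\in A(x)}[c(x,a)+\alpha Qu(x,a)],\qquad v_n:=T^n0 .$$
We suppose throughout that the $v_n$ are measurable, that $v_n\uparrow V^*=TV^*<\infty$, and that the minimum in $v_n=Tv_{n-1}$ is attained by a measurable rule $f_n$. This is so if $V^*$ is finite, $Q$ is weakly continuous and $c$ is $\mathbb K$–inf–compact [3], which covers the examples below.

The *discrepancy function* is $\Phi:=c+\alpha QV^*-V^*\ge0$. Telescoping, and the definition of $f_n$, give
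$$V(\pi,x)\le V^*(x)+\sum_{t\ge0}\alpha^t\mathsf E^\pi_x\Phi(x_t,a_t),\tag{2.1}$$
$$\Phi(x,f_n)=\alpha Q(V^*-v_{n-1})(x,f_n)-(V^*-v_n)(x).\tag{2.2}$$

**Definition 2.1.** A *VI policy* is $\hat\pi=(f_2,f_3,\ldots)$; it uses $f_{t+2}$ at time $t$. It is *asymptotically optimal* (AO) if $\mathsf E_x^{\hat\pi}\Phi(x_t,a_t)\to0$ for every $x$, and *pointwise AO* if $\Phi(x,f_n)\to0$ for every $x$.

The policy in [10] begins with two further rules, an arbitrary $f_0$ and the myopic $f_1$. We omit them because they ignore the dynamics. Thus our bounds describe that policy from stage 2 onward. The omission does not affect pointwise asymptotic optimality.

**Example 2.2.** Let $A(x)\equiv A:=\{0\}\cup\{1/j:j\ge1\}$ and $X:=\{o\}\cup(A\times\{1,2,\ldots\})$, with $o$ isolated. At $o$, action $a$ costs $1-a$ and leads to $(a,1)$. From $(a,t)$ the system moves to $(a,t+1)$ whatever the action. The cost of this move is $2\alpha^{-t}$ if $a=1/t$, and zero otherwise.

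The cost and the dynamics are continuous, $A$ is compact, and every policy has finite cost. Hence all the hypotheses of [10, Example 7.3] hold. So does condition $C_3$ of [10], which requires $\alpha^n\mathsf E_x^\pi V(\tilde\pi,x_n)\to0$ for all policies $\pi,\tilde\pi$. Indeed, this quantity equals $2P_o^\pi(0<a_0\le1/n)$ at $x=o$, and it is eventually zero at any other state.

From $o$, action $0$ has total cost $1$ and action $1/j$ has total cost $3-1/j$. The $n$–stage problem includes the penalty only when $j<n$. Consequently $f_n(o)=1/n$ is the unique minimizer, and
$$\Phi(o,f_n)=2-1/n\not\to0 .$$

We therefore need a further hypothesis, and we use the following one.

**Assumption 2.3.** $V^*\le\kappa v_1$, where $\kappa>1$. We write $\rho:=1-1/\kappa$.

**Comments.** Iterating (2.2) bounds $\Phi(x,f_n)$ by $\alpha^n\mathsf E V^*(x_n)$, with the expectation taken under the *reversed* sequence $f_n,\ldots,f_1$. Under condition $C_2$ of [10], the estimates (4.12) and (4.14) of that paper are uniform over policies, so the assertion survives. In the chain $C_0\Rightarrow C_1\Rightarrow C_2\Rightarrow C_3$ it therefore holds exactly as far as $C_2$.

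## 3. GENERAL CONTROL MODELS

**Theorem 3.1.** Let $R(\kappa):=\prod_{n\ge2}(1-\rho^n)^{-1}$.

(a) Under Assumption 2.3, every VI policy is pointwise AO and satisfies $V(\hat\pi,\cdot)\le R(\kappa)V^*$. It is AO if $\rho^2<\alpha$.

(b) For all $\alpha$ and $\kappa$ there is a deterministic model satisfying Assumption 2.3, with countably many states and at most two actions per state, in which some VI policy has $V(\hat\pi,x)=R(\kappa)V^*(x)>0$ at some state. This policy is not AO if $\rho^2\ge\alpha$.

(c) $\kappa^{-1}\log R(\kappa)\to\pi^2/6$ as $\kappa\to\infty$.

Put $r_n:=(1-\rho^n)^{-1}$ and $\Gamma_t:=r_1\cdots r_t$, with $\Gamma_0:=1$. Then
$$\Gamma_t-\Gamma_{t-1}=\rho^t\Gamma_t,\qquad\sum_{t\ge0}\rho^t\Gamma_t=\Gamma_\infty,\qquad R(\kappa)=(1-\rho)\Gamma_\infty.\tag{3.1}$$

**Lemma 3.2.** Under Assumption 2.3, for every $n\ge1$,
$$v_n\ge(1-\rho^n)V^*,\qquad\alpha QV^*(\cdot,f_{n+1})\le\rho r_nV^*,\qquad\Phi(\cdot,f_{n+1})\le\rho(r_n-1)V^*.$$

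P r o o f. For $0\le\theta\le1$, write $c+\alpha\theta QV^*=(1-\theta)c+\theta(c+\alpha QV^*)$. This shows that
$$T(\theta V^*)\ge(1-\theta)v_1+\theta V^*\ge[1-\rho(1-\theta)]V^*,$$
and the first inequality follows by induction. Since $c\ge v_1$, at $a=f_{n+1}(x)$ we then have
$$c-v_1+\alpha QV^*\le r_n(c-v_1+\alpha Qv_n)=r_n(v_{n+1}-v_1)\le r_n(V^*-v_1).$$
The left side is at least $\alpha QV^*$, and it equals $V^*-v_1+\Phi$. Now use $V^*-v_1\le\rho V^*$. □

Proof of Theorem 3.1. (a) Pointwise asymptotic optimality follows from Lemma 3.2, as $r_n\to1$. The lemma also yields $\alpha^t\mathsf E_x^{\hat\pi}V^*(x_t)\le\rho^t\Gamma_tV^*(x)$, and hence
$$\alpha^t\mathsf E_x^{\hat\pi}\Phi(x_t,a_t)\le\rho^{t+1}(\Gamma_{t+1}-\Gamma_t)V^*(x)=\rho^{2t+2}\Gamma_{t+1}V^*(x).\tag{3.2}$$
Thus $\hat\pi$ is AO if $\rho^2<\alpha$. By (3.1), the coefficients in (3.2) sum to $(1-\rho)\Gamma_\infty-1$. The cost bound now follows from (2.1).

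(b) The states are the pairs $(t,j)$ with $t\ge0$ and $0\le j\le t+1$, together with a cost–free absorbing state. At $(t,0)$ one may *continue* to $(t+1,0)$ or *exit* to $(t,1)$. After an exit the system runs through $(t,1),\ldots,(t,t+1)$ and is then absorbed. Put $m(t,j):=(\rho/\alpha)^{t+j}\Gamma_t$. The cost is $m$ at the states $(t,t+1)$, and $(1-\rho)m$ at the other pairs.

The total cost from $(t,j)$, $j\geq1$, is $m(t,j)$. An immediate exit from $(t,0)$ costs $m(t,0)$. Exiting later, or never, costs no less, because $\Gamma_t$ is increasing. Hence $V^*=m$, and Assumption 2.3 holds.

An exit from $(t+1,0)$ does not reach its last state within $t+1$ stages. Therefore
$$v_{t+1}(t+1,0)\le(1-\rho^{t+1})\,m(t+1,0)=m(t,1)=v_{t+1}(t,1).$$
So we may choose $f_{t+2}$ to continue at $(t,0)$, for every $t$. From $(0,0)$, where $V^*=1$, this policy never exits, and its cost is $(1-\rho)\sum_t\rho^t\Gamma_t=R(\kappa)$. Along this path (3.2) is an equality, which proves the last assertion.

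(c) We have $\kappa^{-1}\log\Gamma_\infty=\sum_{l\ge1}(1-\rho)\rho^l/[l(1-\rho^l)]$. The $l$th term is at most $l^{-2}$ and tends to $l^{-2}$. □

**Comments.** The first inequality in Lemma 3.2 is due to Lincoln and Rantzer [11]. The model in (b) is in the spirit of Grüne's extremal examples for a fixed horizon [4]. Its ties are inessential. If $\Gamma_t$ is replaced by $\Gamma_t^\theta$ with $0<\theta<1$, continuing becomes strictly preferable, and the cost tends to $R(\kappa)$ as $\theta\uparrow1$.

## 4. LINEAR REGULATORS OF FIXED DIMENSION

By a *regulator* we mean a model
$$x_{t+1}=\gamma x_t+\beta a_t,\qquad c(x,a)=x'px+a'qa,\qquad x\in\mathbb R^d,$$
with unconstrained controls, positive definite $p$ and $q$, and finite $V^*$. Then $v_n(x)=x'P_nx$ and $V^*(x)=x'Px$, where $p=P_1\le P_2\le\cdots\uparrow P$. The VI policy is unique and linear, and Assumption 2.3 reads $P\le\kappa p$.

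Let $R_d(\kappa)$ be the supremum of $V(\hat\pi,x)/V^*(x)$ over $x\ne0$ and over all regulators of dimension $d$ with $P\le\kappa p$.

**Theorem 4.1.** (a) Every regulator satisfies
$$V(\hat\pi,x)\le\frac{\det P}{\det p}\,V^*(x).$$
In particular, $R_d(\kappa)\le\kappa^d$.

(b) For each fixed $d$, $\log R_d(\kappa)/\log\kappa\to d$ as $\kappa\to\infty$. This remains true if only scalar controls are allowed.

Replacing $(x_t,a_t)$ by $\alpha^{t/2}(x_t,a_t)$ and $(\gamma,\beta)$ by $\sqrt\alpha(\gamma,\beta)$ removes the discount without changing total costs or decision rules. *From now on we therefore take $\alpha=1$.*

Let $G:=\beta q^{-1}\beta'$. The Riccati recursion is $P_{n+1}=p+\gamma'(P_n^{-1}+G)^{-1}\gamma$. The rule $f_{n+1}$ uses the control $-q^{-1}\beta'P_nM_nx$ and moves $x$ to $M_nx$, where $M_n:=P_n^{-1}(P_n^{-1}+G)^{-1}\gamma$.

For upper bounds we choose coordinates in which $P=I$. Then $B:=(I+G)^{-1/2}$ and $C:=B\gamma$ are contractions, and $p=I-C'C$. Put $D_n:=I-P_n$. For a given $n\ge1$, put also
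$$Y:=P_n^{-1}-I,\qquad\tilde Y:=BYB,\qquad\tilde D:=\tilde Y(I+\tilde Y)^{-1}.$$
Since $P_n^{-1}+G=B^{-1}(I+\tilde Y)B^{-1}$, we obtain
$$M_n=(I+Y)B(I+\tilde Y)^{-1}C,\qquad D_{n+1}=C'\tilde DC.\tag{4.1}$$

**Lemma 4.2.** If $\hat\pi$ is followed from an arbitrary state $x_u$ at time $u$, then for $t\ge u$,
$$\sum_{i=u}^{t-1}c(x_i,a_i)+V^*(x_t)\le\frac{\det P_{t+1}}{\det P_{u+1}}\,V^*(x_u).$$

P r o o f. The statement does not depend on coordinates, so let $P=I$. As $\det P_n$ is nondecreasing, it suffices to show that
$$c(x,f_{n+1})+|M_nx|^2\le\frac{\det P_{n+1}}{\det P_n}\,|x|^2.\tag{4.2}$$
Define an isometry $J$ by $Jw:=(Bw,(I-B^2)^{1/2}w)$, and let $Z:=(I+Y)\oplus I$. Then $J'ZJ=I+\tilde Y$. The vector $z:=ZJ(J'ZJ)^{-1}Cx$ has first component $M_nx$. Since $BGB=I-B^2$, the squared norm of its second component is the control cost. Hence the left side of (4.2) equals $|x|^2-|Cx|^2+|z|^2$.

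Write $Z$ in blocks relative to the range of $J$ and its orthogonal complement, and let $L:=Z_{21}Z_{11}^{-1}$. Then $|z|^2\le(1+\|L\|^2)|Cx|^2$. Testing $Z\ge I$ on the vectors $(-L'w,w)$ gives $Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}\ge I+LL'$. Taking determinants,
$$1+\|L\|^2\le\frac{\det Z}{\det Z_{11}}=\frac{\det(I-\tilde D)}{\det P_n}.$$
Finally, (4.1) gives $\det P_{n+1}=\det(I-\tilde D^{1/2}CC'\tilde D^{1/2})\ge\det(I-\tilde D)$. □

Proof of Theorem 4.1. (a) Take $u=0$ and let $t\to\infty$ in Lemma 4.2.

(b) We use unstable modes with widely separated rates. The control that arrests one mode excites the next, which then grows until the horizon is long enough to detect it.

Fix a small $\delta>0$. All estimates below hold for sufficiently large $s$, and the constants in $O(\delta)$ depend only on $d$. Factors independent of $s$ are absorbed in $s^\delta$. Let $\mathbf 1$ be the vector of ones, and for $j\le d$ consider
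$$x_{t+1}=\operatorname{diag}(\lambda_1,\ldots,\lambda_j)\,x_t+\mathbf 1a_t,\qquad c(x,a)=|x|^2/s+a^2,\tag{4.3}$$
where $\lambda_1\le s^\delta$, $\lambda_i\ge\lambda_{i+1}+1$ and $\lambda_j\ge2$. Every such system satisfies
$$d^{-1}I\le P\le s^{O(\delta)}I.\tag{4.4}$$
For the upper bound, steer to zero in $j$ steps. The controllability matrix is a Vandermonde matrix with entries at most $s^{d\delta}$ and determinant of modulus at least 1. For the lower bound, finite cost forces $x_t\to0$. The $i$th coordinate of $x_0$ is then $-\sum_t\lambda_i^{-t-1}a_t$, whose square is at most $\sum_ta_t^2$.

Let $a_0,a_1,\ldots$ now be the controls of $\hat\pi$ from $x_0=\mathbf 1$, and put $a_{-1}:=1$.

*Claim.* For $0\le j\le d$ there are $N_j$ and $e_j\in(0,\delta]$, independent of $s$, and systems (4.3) with all $\lambda_i\ge s^{e_j}$, such that
$$\max_{-1\le t<N_j}|a_t|\ge s^{j/2-O(\delta)}.$$

For $j=0$ the system is empty, $a_t=0$ for $t\geq0$, and we take $N_0=0$, $e_0=\delta$. Assume the claim for some $j<d$. Let $\Lambda\geq1$ be a constant depending only on $d$, to be chosen below, and let $\Lambda\delta<1/4$. Until $\Lambda$ is chosen, the $O(\delta)$ terms do not depend on it. Take $N>N_j$ so large that $e:=(1/2-\Lambda\delta)/N$ satisfies $e<e_j$ and $eN_j<\delta$. Append a coordinate
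$$y_{t+1}=\lambda y_t+a_t,\qquad y_0=1,\qquad\lambda\in[s^e,2s^e].$$

First keep the *old* feedback rules, which ignore $y$. Then $y_N=\sum_{t=-1}^{N-1}\lambda^{N-1-t}a_t$ is a polynomial of degree $N$ in $\lambda/s^e\in[1,2]$. All norms on such polynomials are equivalent. Hence, for a constant $b_N>0$, we can choose $\lambda$ so that
$$|y_N|\ge b_N\max_{-1\le t<N}s^{e(N-1-t)}|a_t|\ge s^{(j+1)/2-\Lambda\delta-O(\delta)}.\tag{4.5}$$

Next we compare this with the VI policy of the enlarged system, whose quantities carry bars. Using an old optimal $n$–stage control sequence in the enlarged system, and applying the Cauchy–Schwarz inequality to $y_t$, we find for $1\le n\le N$ that
$$P_n\oplus0\le\bar P_n\le(1+\eta_n)P_n\oplus\eta_n,\qquad\eta_n:=n^2\lambda^{2n}/s\le s^{\delta-2\Lambda\delta}.\tag{4.6}$$
In particular, $\det\bar P_n\le2^j\eta_n\det P_n$. By Lemma 4.2 and (4.4), the enlarged state $\bar z_u$ therefore satisfies
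$$|\bar z_u|\le s^{j/2+O(\delta)}\lambda^u(\det P_{u+1})^{1/2},\qquad u<N.$$

The gain $(1+\beta'H\beta)^{-1}\beta'H\gamma$ is Lipschitz in $H$, with constant $s^{O(\delta)}$, on $0\le H\le s^{O(\delta)}I$. By (4.6), the new control at time $u<N$ thus equals the old feedback, evaluated at $\bar z_u$, plus a term $w_u$ with
$$|w_u|\le s^{O(\delta)-2\Lambda\delta}|\bar z_u|.$$

By linearity, $\bar y_N-y_N=\sum_{u<N}w_uh_u$. Here $h_u$ is the last coordinate at time $N$ when the old feedback is run from the state $\mathbf 1$ at time $u+1$. By Lemma 4.2, the squares of the controls in that run sum to at most $s^{O(\delta)}/\det P_{u+1}$. Together with (4.4), this gives
$$|h_u|\le s^{O(\delta)}\lambda^{N-u}(\det P_{u+1})^{-1/2}.$$
The determinants cancel in the product $w_uh_u$, and we obtain
$$|\bar y_N-y_N|\le s^{(j+1)/2-3\Lambda\delta+O(\delta)}.$$
Comparing with (4.5), we fix $\Lambda$ so large that $|\bar y_N|\ge|y_N|/2\ge s^{(j+1)/2-O(\delta)}$.

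If $|\bar a_t|\le|\bar y_N|$ for $N\le t<N+l$, then $|\bar y_{N+l}|\ge(\lambda-1)^l|\bar y_N|$. However, Lemma 4.2 gives $|\bar y_t|\le s^{(j+1)/2+O(\delta)}$ for every $t$. Since $\lambda\ge s^e$, these bounds conflict for some $l$ independent of $s$. The claim follows for $j+1$, with $N_{j+1}=N+l$ and $e_{j+1}=e$.

For $j=d$, the claim and (4.4) give $V(\hat\pi,\mathbf 1)/V^*(\mathbf 1)\ge s^{d-O(\delta)}$ and $P\le s^{1+O(\delta)}p$. Let $s\to\infty$ and then $\delta\downarrow0$. □

**Comments.** By part (a), a loss exponential in $\kappa$ requires a dimension of order at least $\kappa/\log\kappa$. The next section shows that such losses do occur.

## 5. LINEAR REGULATORS OF ARBITRARY DIMENSION

For $0<\varepsilon<1$, define
$$\nu:=\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon},\qquad k(\varepsilon):=4\sqrt\nu\prod_{i\ge1}\left(\frac{1+\nu^{2i}}{1+\nu^{2i-1}}\right)^4.\tag{5.1}$$
This is Jacobi's elliptic modulus with nome $\nu$. It decreases from 1 to 0 as $\varepsilon$ increases.

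**Theorem 5.1.** Let $R_\infty(\kappa):=\sup_dR_d(\kappa)$. Then
$$\lim_{\kappa\to\infty}\frac{\log R_\infty(\kappa)}\kappa=\mathcal I:=2\int_0^\infty\log\frac1{k(e^{-\theta})}\,d\theta .$$

Numerically $\mathcal I\approx0.406$; this value is not used in the proof.

Let $\mathcal M$ be the class of finite pointwise limits, on an interval starting at 0, of nonnegative linear combinations of the functions $y/(1+by)$, $b\ge0$. These functions are operator monotone and satisfy Hansen's inequality [7], and both properties pass to limits. Thus, for $f\in\mathcal M$, for contractions $C$, and for matrices with spectra in the interval,
$$Y_1\le Y_2\ \Rightarrow\ f(Y_1)\le f(Y_2),\qquad C'f(Y)C\le f(C'YC).\tag{5.2}$$
The next lemma says that $\varphi(y):=\sqrt y/(1+y)$ fails to be operator monotone by exactly the factor $1/k$.

**Lemma 5.2.** Let $k:=k(\varepsilon)$ and $\bar y:=\varepsilon/(1-\varepsilon)$.

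(a) There is a function $\psi$ with $\psi\le\varphi\le\psi/k$ on $[0,\bar y]$ such that $F(y):=y/\psi(y)$, with $F(0):=0$, and $\Psi(z):=\psi(z/(1-z))$ both belong to $\mathcal M$.

(b) For every $\mu_0<1/k$ there are positive definite matrices $\tilde Y\le Y\le\bar yI$ such that $\varphi(Y)^{-1}\varphi(\tilde Y)$ has an eigenvalue $\mu>\mu_0$.

P r o o f. Write $\varepsilon=\tanh^2\sigma$, $\mathrm{ch}_j:=\cosh j\sigma$ and $\mathrm{sh}_j:=\sinh j\sigma$. Then $\nu=e^{-2\sigma}$ and $\bar y=\mathrm{sh}_1^2$.

(a) Put $b_j:=\bar y/\mathrm{sh}_j^2$, so that $1=b_1>b_2>\cdots$. Define
$$\psi(y):=\text{const}\cdot\prod_{i\ge1}\frac{y+b_{2i+1}}{y+b_{2i}},\qquad\text{normalized by }\psi(\bar y)=\varphi(\bar y).$$
The zeros and poles of each partial product interlace. By partial fractions, each partial product equals its value at 0 plus a positive combination of the functions $y/(y+b_{2i})$. The values at 0 tend to zero. The substitution $y=z/(1-z)$ turns $y/(y+b)$ into $z/(b+(1-b)z)$. Since $b_{2i}<1$, we get $\Psi\in\mathcal M$. Likewise, the reciprocal of a partial product is a positive combination of $1$ and the functions $1/(y+b_{2i+1})$. Hence $F\in\mathcal M$.

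For $y=\bar y/\cosh^2\tau$ we have $1+b_j/y=(1+2\nu^j\cosh2\tau+\nu^{2j})/(1-\nu^j)^2$. Therefore
$$\frac{\varphi(y)}{\psi(y)}=\text{const}\cdot\cosh\tau\prod_{i\ge1}\frac{1+2\nu^{2i}\cosh2\tau+\nu^{4i}}{1+2\nu^{2i-1}\cosh2\tau+\nu^{4i-2}}.$$
This is Jacobi's product for the function $\operatorname{cd}$ at an imaginary argument. By [13, §§ 20.5, 22.2, 22.6], it equals $1/\operatorname{dn}(2K\tau/\pi,\sqrt{1-k^2})$, where $K$ is the complete elliptic integral of modulus $k$. For real $\tau$ this lies in $[1,1/k]$.

(b) Let $n=2r+1$ and $u_j:=\mathrm{ch}_j^2$ for $0\le j\le n$. Let $F_0$ and $F_1$ be the monic polynomials whose roots are the $u_j$ with even and odd $j$, respectively. Put $W:=\operatorname{diag}(u_0,u_2,\ldots,u_{2r})$.

By interlacing, all residues of $F_1/F_0$ are negative. So $F_1/F_0=1-v'(uI-W)^{-1}v$ for a vector $v$ with nonzero entries, and $\tilde W:=W+vv'$ has characteristic polynomial $F_1$. Set $Y:=\bar yW^{-1}$ and $\tilde Y:=\bar y\tilde W^{-1}$. Then $0<\tilde Y\le Y\le\bar yI$.

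Let $g(u):=\prod_{i=1}^r(u+\mathrm{sh}_{2i}^2)$, and choose $x$ with $v'(uI-W)^{-1}x=g/F_0$. The Sherman–Morrison formula gives
$$v'(uI-\tilde W)^{-1}x=g/F_1,\qquad v'(uI-\tilde W)^{-1}v=F_0/F_1-1.$$
Let $\omega_j$ be the squared component of $x$ along the unit eigenvector with eigenvalue $u_j$, of $W$ or of $\tilde W$ according to the parity of $j$. Comparing residues, we find in both cases that
$$\omega_j=\frac{g(u_j)^2}{\prod_{i\ne j}|u_j-u_i|}.$$

Now use the identities $u_j+\mathrm{sh}_i^2=\mathrm{ch}_{j+i}\mathrm{ch}_{j-i}$ and $u_j-u_i=\mathrm{sh}_{j+i}\mathrm{sh}_{j-i}$. With $\iota_0:=1$ and $\iota_j:=2$ for $j\ge1$, they yield
$$\varphi(\bar y/u_j)\,\omega_j=\frac{\iota_j\,\mathrm{sh}_1}{\mathrm{ch}_{j-1}\mathrm{ch}_{j+1}}\,\Theta_j,\qquad\Theta_j:=\frac{\prod_{|i|\le r}\mathrm{ch}_{j+2i}^2}{\prod_{|l-j|\le n,\ l\ne0}|\mathrm{sh}_l|}.\tag{5.3}$$
The numerator and the denominator of $\Theta_j$ each have $4r+2$ factors. Substitute $2\,\mathrm{ch}_l=e^{|l|\sigma}(1+\nu^{|l|})$ and $2|\mathrm{sh}_l|=e^{|l|\sigma}(1-\nu^{|l|})$, and note that
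$$2\sum_{|i|\le r}|j+2i|-\sum_{|l-j|\le n}|l|=\begin{cases}-n-1,&j\text{ even},\\-n,&j\text{ odd}.\end{cases}$$
It follows that $e^{n\sigma}\Theta_j\prod_{l\ge1}(1-\nu^l)^2$ is bounded uniformly in $j$ and $r$. For fixed $j$, as $r\to\infty$, it tends to
$$4\sqrt\nu\prod_{i\ge1}(1+\nu^{2i})^4\quad(j\text{ even}),\qquad\prod_{i\ge1}(1+\nu^{2i-1})^4\quad(j\text{ odd}).$$

Finally, $\mathrm{sh}_2/(\mathrm{ch}_{j-1}\mathrm{ch}_{j+1})=\tanh(j+1)\sigma-\tanh(j-1)\sigma$. So the numbers $\iota_j/(\mathrm{ch}_{j-1}\mathrm{ch}_{j+1})$, $j\geq0$, have the same sum $2/\mathrm{sh}_2$ over either parity. Summing (5.3) and using dominated convergence,
$$\frac{x'\varphi(\tilde Y)x}{x'\varphi(Y)x}\to\frac1k\qquad(r\to\infty).$$
The largest eigenvalue of $\varphi(Y)^{-1}\varphi(\tilde Y)$ is at least this quotient. □

We also need an elementary lifting result.

**Lemma 5.3.** If $S_0\le S_1$ and $J'S_0J\le H\le J'S_1J$, then $H=J'SJ$ for some $S$ with $S_0\le S\le S_1$.

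P r o o f. Put $E:=S_1-S_0$ and $L:=EJ(J'EJ)^+$, where $+$ denotes the pseudoinverse. Take $S:=S_0+L(H-J'S_0J)L'$. Then $0\le S-S_0\le EJ(J'EJ)^+J'E\le E$. Moreover, $J'L$ is the orthogonal projection onto the range of $J'EJ$, which contains the range of $H-J'S_0J$. Hence $J'SJ=H$. □

Proof of Theorem 5.1: *upper bound.* Take $P=I$ and $|x_0|=1$, and use the notation of (4.1). By Lemma 3.2, $D_n\le\rho^nI$.

Suppose that $D_n\le\varepsilon I$, so that $Y,\tilde Y\le\bar yI$. Lemma 5.2 (a) gives $(1+y)^2\psi\le F\le k^{-2}(1+y)^2\psi$ on $[0,\bar y]$. Since $\Psi(D_n)=\psi(Y)$, formulas (4.1) and (5.2) imply
$$\begin{aligned}M_n'\Psi(D_n)M_n&\le C'(I+\tilde Y)^{-1}BF(Y)B(I+\tilde Y)^{-1}C\\&\le C'(I+\tilde Y)^{-1}F(\tilde Y)(I+\tilde Y)^{-1}C\\&\le k^{-2}C'\Psi(\tilde D)C\ \le\ k^{-2}\Psi(D_{n+1}).\end{aligned}\tag{5.4}$$

Under $\hat\pi$ we have $x_n=M_nx_{n-1}$. Put $g_n:=x_n'(D_n-D_n^2)^{1/2}x_n$. On $[0,\varepsilon]$ we have $\Psi(z)\le\sqrt{z-z^2}\le\Psi(z)/k$, and (5.2) gives $\Psi(D_{n+1})\le\Psi(D_{n-1})$. Iterating (5.4) with $\varepsilon=\rho^l$, we get
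$$g_n\le k(\rho^l)^{-2(n-l)-1}g_l,\qquad n\ge l\ge1.$$

Fix $m$ and apply this successively with $l=1,1+m,1+2m,\ldots$. Lemma 3.2 gives $g_1\le\kappa$, and (5.1) gives $\log(1/k(\rho))=O(\log\kappa)$. Since $k$ is decreasing and $\rho^l\le e^{-l/\kappa}$,
$$\log\sup_ng_n\le\log\kappa+(2m+1)\sum_{i\ge0}\log\frac1{k(\rho^{1+im})}\le\Big(1+\frac1{2m}\Big)\mathcal I\kappa+O_m(\log\kappa).$$
By (2.2),
$$\Phi(x_{n-1},f_{n+1})\le x_n'D_nx_n\le\sqrt\kappa\,\rho^{n/2}g_n.$$
Hence (2.1) yields $V(\hat\pi,x_0)\le1+2\kappa^{3/2}\sup_ng_n$. Let $\kappa\to\infty$ and then $m\to\infty$.

*Lower bound.* We build a regulator whose own value iterates present the controller with the matrices of Lemma 5.2 (b) over and over again.

*Step 1: regulators on trees.* Attach a Euclidean space to each node of a finite rooted tree, and let the state space be their direct sum. At each stage the root is reset to zero. The value $z$ at a node is charged and passed on according to the type of the node.

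- A *leaf* costs $|z|^2$ and passes nothing on.
- A *passive* node costs $(1-\rho)|z|^2$ and sends $\sqrt\rho\,L_iz$ to its $i$th child, where $\sum_iL_i'L_i=I$.
- A *controlled* node costs $(1-\rho)|z|^2$ and sends $\sqrt\rho\,Jz+a$ to its only child. Here $J$ is an isometry, and the node's own control $a$ is orthogonal to the range of $J$.

For now the controls cost nothing. By induction, $P_n$ is block diagonal, with one block for each node. If the children of a node have blocks $H_i$, or $H$, in $P_n$, then its block in $P_{n+1}$ is
$$(1-\rho)I+\rho\sum_iL_i'H_iL_i\quad\text{(passive)},\qquad(1-\rho)I+\rho(J'H^{-1}J)^{-1}\quad\text{(controlled)}.\tag{5.5}$$
At a controlled node, $f_{n+1}$ sends $z$ to
$$\sqrt\rho\,H^{-1}J(J'H^{-1}J)^{-1}z.\tag{5.6}$$

Consider a node of depth $t$ and its block in $P_{\tau-t}$, where $\tau>t$. By (5.5), this block is $I$ if all leaves of its subtree have depth less than $\tau$. It is $(1-\rho^{\tau-t})I$ if they all have depth at least $\tau$. In particular, $P=I\le\kappa p$. A trajectory of $\hat\pi$ that starts at the root is supported at time $t$ on the nodes of depth $t$.

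*Step 2: an amplifier.* Fix $\varepsilon$ and $m$, and take $Y,\tilde Y,\mu$ from Lemma 5.2 (b), acting on a space $\mathcal H$. The matrix $U:=Y^{-1/2}\tilde Y^{1/2}$ is a contraction with $U'YU=\tilde Y$. Moreover,
$$(I+Y)U(I+\tilde Y)^{-1}=\varphi(Y)^{-1}\varphi(\tilde Y).\tag{5.7}$$
Choose a unit vector $g$ such that $h:=(I+Y)g/(1+g'Yg)$ is an eigenvector of (5.7) for $\mu$.

Let $X_0:=\mathbb R$ and $X_i:=\mathcal H^i$ for $1\le i\le m$. Define isometries $J_i:X_{i-1}\to X_i$ by $J_1z:=zg$ and
$$J_i(z_1,z_2,\ldots):=\big(Uz_1,\ (I-U'U)^{1/2}z_1,\ z_2,\ldots\big),\qquad i\ge2.$$
Put $Y_i:=Y\oplus0$ on $X_i$. Then $J_{i+1}'Y_{i+1}J_{i+1}=\tilde Y\oplus0\le Y_i$. Starting from $S_m:=Y_m$ and using Lemma 5.3 repeatedly, we obtain matrices on $X_m$ with
$$\bar yI\ge S_1\ge\cdots\ge S_m\ge0,\qquad(J_m\cdots J_{i+1})'S_i(J_m\cdots J_{i+1})=Y_i.\tag{5.8}$$
Let $\Delta_i:=I-(I+S_i)^{-1}$, so that $\varepsilon I\ge\Delta_1\ge\cdots\ge\Delta_m$. Put
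$$D:=Y(I+Y)^{-1},\qquad b:=h'Dh>0,\qquad w:=(Dh/\sqrt b,0,\ldots,0)\in X_m.$$
Then $ww'\le\Delta_m$, and $b$ does not depend on $m$.

An *amplifier* may start at any depth $t\ge m$ with $\rho^t\ge\varepsilon$. It is a path $X_0,\ldots,X_m$ whose first $m$ nodes are controlled, with isometries $J_1,\ldots,J_m$. The last node is passive. To describe it, consider the decreasing sequence
$$E_0:=I,\qquad E_i:=\rho^{-t}\Delta_i\quad(1\le i\le m),\qquad E_{m+1}:=ww'.$$
One child of $X_m$ is a scalar *output* node, reached through $w'$. For $1\le i\le m+1$, another child is reached through $(E_{i-1}-E_i)^{1/2}$. It begins a path of passive nodes, with identity maps, that ends in a leaf of depth $2(t+i)-1$. This is possible because $t\ge m$. All leaves below the output will have depth greater than $2(t+m)$.

*Step 3: the gain of an amplifier.* The move into $X_i$ takes place at time $t+i-1$. It is therefore governed by $P_{t+i}$, which corresponds to $\tau=2(t+i)$. Among the leaves below $X_m$, exactly those of the first $i$ paths have depth less than $\tau$. By Step 1, the block at $X_m$ for this $\tau$ is
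$$I-\rho^{\tau-t-m}E_i=I-\rho^{2i-m}\Delta_i.$$
This does not depend on $t$, and it tends to $(I+S_i)^{-1}$ as $\rho\to1$. By (5.5) and (5.8), the block at $X_i$ then tends to $(I+Y_i)^{-1}$.

In this limit, (5.6) sends the value $1$ at $X_0$ to $h$ at $X_1$. Each later move multiplies the first component by the matrix (5.7). So the first component at $X_m$ tends to $\mu^{m-1}h$, and the squared output tends to $b\mu^{2m-2}$. Consequently, for all large $\kappa$ and uniformly in $t$, the amplifier multiplies the square of its input by at least $\frac12b\mu^{2m-2}$, in $m+1$ stages.

*Step 4: amplifiers in series.* Fix $0=\theta_0<\theta_1<\cdots<\theta_N$. For each $l$, choose the data of Step 2 for $\varepsilon=e^{-\theta_l}$, with constants $\mu_l$ and $b_l$. Begin the tree with a scalar passive path of length $m$. Then attach amplifiers in series, identifying each output with the next node $X_0$. An amplifier starting at depth $t$ uses the $l$th data when $\theta_{l-1}<t\log(1/\rho)\le\theta_l$. Beyond this range, finish with a passive path whose leaf is deeper than all the others.

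There are $(\theta_l-\theta_{l-1})\kappa/(m+1)+O(1)$ amplifiers of the $l$th kind. Start from the value 1 at the root, where $V^*=1$. The cost of $\hat\pi$ is at least $V^*(x_t)=|x_t|^2$ for every $t$, and hence at least the square of the last output.

Now charge $\eta|a|^2$ for the controls, which gives a regulator in the sense of § 4. The tree is finite, so $P_n=P$ once $n$ exceeds its depth. The finitely many blocks and minimizers are continuous at $\eta=0$. For small $\eta$ we thus have $P\le(\kappa+1)p$, and the cost ratio is at least half its former value. Therefore
$$\liminf_{\kappa\to\infty}\frac{\log R_\infty(\kappa+1)}\kappa\ge\sum_{l=1}^N(\theta_l-\theta_{l-1})\,\frac{(2m-2)\log\mu_l+\log(b_l/2)}{m+1}.$$
Let $m\to\infty$, and then use Lemma 5.2 (b) to replace each $\mu_l$ by $1/k(e^{-\theta_l})$. The right side becomes an arbitrary lower Riemann sum for $\mathcal I$, whose integrand is nonnegative and decreasing. This proves the lower bound. By Theorem 3.1, it also shows that $\mathcal I$ is finite. □

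**Comments.** 1. The function in Lemma 5.2 (a) is a limiting form of Zolotarev's rational approximation to the square root [1], with one linear factor removed. Testing operator monotonicity on rank–one perturbations with interlacing spectra goes back to Loewner; see [2], and [8] for weights of the form $\omega_j$.

2. Theorems 4.1 and 5.1 extend to regulators with additive i.i.d. square–integrable noise of mean zero, provided $\kappa$ is defined by $P\le\kappa p$. The rules $f_n$ are unchanged. By linearity, the cost splits into noise–free costs started from $x_0$ and from each disturbance. Both upper bounds hold from any starting time $u$: Lemma 4.2 states this, and in the proof above one begins with $l=u+1$. The lower bounds persist on taking large initial states.
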